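\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}
\SetKw{Yield}{yield}
\SetKwProg{Proc}{procedure}{}{}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\rw}{\Rrightarrow}
\newcommand{\R}{\mathcal{R}}

\title{A Quadratic-Delay Critical Pair Enumeration Algorithm\\
for Arbitrary Convex String Diagram Rewriting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Automatic confluence checking starts from a list of critical pairs. For string
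diagrams in symmetric monoidal categories, Matsui et al.\ gave a correct and
exhaustive enumeration algorithm, which is restricted to left-connected rules
and may repeat its results. We give an algorithm for convex rewriting with
arbitrary rules. For two rules of total size $n$, it lists each critical pair
exactly once up to isomorphism, with $O(n^3)$ preprocessing and $O(n^2)$ delay.
Under the Strong Exponential Time Hypothesis, no algorithm with such
preprocessing achieves a smaller exponent in the delay. We then enumerate, with
polynomial delay, a family of path-extended pairs whose joinability is
equivalent to local confluence over all extensions of the signature. We also
prove that counting critical pairs is \#P-complete, and that confluence is
coNP-complete for node-decreasing left-connected systems with connected
left-hand sides.
\end{abstract}

\section{Introduction}

\subsection{Critical Pairs and Their Enumeration}

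A rewrite system is \emph{locally confluent} if the two results of any peak
$b\leftarrow a\rightarrow b'$ can be rewritten to a common object. There are
usually infinitely many peaks. Critical pair analysis replaces them by finitely
many minimal ones, which a confluence checker lists and then tries to join.

For graphs this list can be exponentially long. The natural measure of an
enumeration algorithm is therefore its \emph{delay}: the time it needs, after
preprocessing, to produce the next result or to report that none is left.

\subsection{Convex String Diagram Rewriting}

Bonchi et al.~\cite{II} identify rewriting in free symmetric monoidal categories
with \emph{convex} double pushout rewriting with interfaces (convex DPOI
rewriting) of monogamous acyclic hypergraphs. Convexity is a global condition on
a match. It holds automatically for \emph{left-connected} rules, and for these,
joinability of critical pairs implies local confluence. For other rules one must
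also consider the paths that a context adds around a pair. These are modelled by
\emph{formal path extensions}~\cite{III}.

Matsui et al.~\cite[Thm.~3.9]{M} proved that a gluing algorithm yields all
critical pairs of a left-connected system, and only those. Their algorithm runs
through partial bijections between hyperedges and discards the invalid gluings.
It can take factorial time when there are only linearly many critical pairs
(Ex.~\ref{ex}), and their implementation reports 58 results for a system with 22
critical pairs. They propose two problems that we address here: the complexity
of enumeration, and an extension beyond left-connected systems through formal
path extensions.

\subsection{Contributions}

Our starting point is that monogamy leaves few choices. Once two elements of the
left-hand sides $L_1$ and $L_2$ are glued, their whole connected component in
the product $L_1\times L_2$ must be glued. Moreover, convexity can be checked on
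two components at a time, and it implies acyclicity. Critical pairs thus become
cliques in a graph with $O(n^2)$ vertices. We obtain the following results.
\begin{itemize}
\item Algo.~\ref{alg:cp} enumerates the critical pairs of any two rules without
repetition, with $O(n^3)$ preprocessing and $O(n^2)$ delay and space
(Thm.~\ref{thm:main}). Neither connectivity nor left-linearity is assumed.
\item We classify the maximal path extensions; each needs at most two extra
hyperedges. Algo.~\ref{alg:test} enumerates the resulting \emph{test pairs} with
polynomial delay. They are all joinable exactly when the system is locally
confluent over every extension of its signature (Thm.~\ref{thm:test}).
\item For non-empty left-linear left-hand sides, and gluings without closed
components, no test pair of two rules can be dropped on the basis of those two
left-hand sides alone (Thm.~\ref{thm:irr}).
\item For arbitrary rules, $O(n^{4-\epsilon})$ preprocessing together with
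$O(n^{2-\epsilon})$ delay would refute the Strong Exponential Time Hypothesis,
SETH (Thm.~\ref{thm:seth}).
\item Counting critical pairs is \#P-complete, even for left-connected rules
(Thm.~\ref{thm:count}). For node-decreasing left-connected systems with
connected left-hand sides, confluence is coNP-complete, and its
$2^{O(n\log n)}$ dependence on the rule size is optimal under the Exponential
Time Hypothesis, ETH (Thm.~\ref{thm:conp}).
\end{itemize}
In all complexity statements the signature is part of the input.

\paragraph{Organisation.}
Sec.~\ref{sec:def} fixes the definitions, and Sec.~\ref{sec:algo} proves the main
theorem. Sec.~\ref{sec:opt} treats path extensions, Sec.~\ref{sec:lower} proves
the lower bounds, and Sec.~\ref{sec:concl} lists open questions.

\paragraph{Related work.}
The closest work is~\cite{M}. Path relations, the lifting of rewrites along
them, and the reduction of local confluence to the maximal path relations of all
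pre-critical pairs are due to Bonchi et al.~\cite[Sec.~5.5]{III}, as is the
converse over an enlarged signature. Sec.~\ref{sec:opt} adds the classification
of these relations, a smaller family of pairs, its irredundancy and the delay
bound. Hellstr\"om observed that disjoint redexes can block each other by
wrapping~\cite{H14}, and gave a method for enumerating such wraps in network
rewriting~\cite{H21}. Behr et al.~\cite{BHG} compute graph overlaps under
structural constraints. We know of no earlier delay bound for critical pairs of
string diagrams.

Several of our tools are standard. Propagation from one glued pair appears in
Mimram's algorithm~\cite{Mim} and in the theory of rigid graphs~\cite{DHS}.
Viewing common subgraphs as cliques goes back to Levi~\cite{Levi}. We use Uno's
alternating output technique~\cite{Uno} and the closure operators of formal
concept analysis~\cite{GW}. Initial conflicts~\cite{Lam} give a related notion
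of minimality for graph transformation.

\section{Critical Pairs for Convex Rewriting}\label{sec:def}

\subsection{Hypergraphs with Interface}

A \emph{hypergraph} over a signature $\Sigma$ has finitely many nodes and
hyperedges. We call these its \emph{elements}, and their number its \emph{size}.
A hyperedge with label $a\colon p\to q$ has a list of $p$ source nodes and a list
of $q$ target nodes. Morphisms preserve labels and both lists. We write $+$ for
disjoint union.

The \emph{arcs} of a hypergraph $G$ lead from each source of a hyperedge to that
hyperedge, and from the hyperedge to each of its targets. A \emph{path} is a
directed walk, possibly of length zero. A \emph{cycle} is a closed path of
positive length. We write $u\le_G v$ if there is a path from $u$ to $v$.
Connectedness and \emph{components} ignore the direction of arcs.

\begin{definition}[Diagrams]
A hypergraph is \emph{monogamous} if each node has at most one incoming and at
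most one outgoing arc, counted with multiplicity. A node is an \emph{input} if it
has no incoming arc, and an \emph{output} if it has no outgoing arc. It is
\emph{bare} if it is both, and \emph{internal} if it is neither. A component is
\emph{closed} if it has no input and no output.

A \emph{diagram} of type $p\to q$ is a monogamous hypergraph without cycles,
together with numberings of its $p$ inputs and $q$ outputs. Isomorphisms of
diagrams preserve the numberings.
\end{definition}

Diagrams are the ma-cospans of~\cite{II,M}. We use the numberings to identify
the inputs, and the outputs, of diagrams of the same type.

\begin{lemma}[Rigidity]\label{lem:rigid}
Two morphisms from a connected hypergraph to a monogamous hypergraph are equal if
they agree on one element.
\end{lemma}
\begin{proof}
Agreement passes from a hyperedge to its nodes because the lists are ordered. It
passes from a node to its incident hyperedges by monogamy.
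\end{proof}

\subsection{Convex DPOI Rewriting}

A \emph{rule} $L\multimap R$ is a pair of diagrams of the same type, and a
\emph{system} is a finite set of rules. The rule is \emph{left-linear} if $L$ has
no bare node. It is \emph{left-connected} if, in addition, $L$ has a path from
each input to each output. A \emph{match} is a monomorphism $m\colon L\to G$ of
the hypergraphs underlying two diagrams. It is \emph{convex} if every path
between elements of $m(L)$ lies in $m(L)$.

\begin{definition}[Contexts]
A \emph{context} $K$ is a monogamous hypergraph with numbered inputs and outputs
and a distinguished hyperedge $h$, its \emph{hole}, such that $K-h$ is acyclic.
Here $K-h$ keeps all nodes. For a diagram $X$ of the type of $h$, we form $K[X]$
from $(K-h)+X$ by identifying the sources of $h$ with the inputs of $X$, and the
targets of $h$ with the outputs of $X$, in order.
\end{definition}

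Every match $m\colon L\to G$, convex or not, determines a context $G/m$ with
$(G/m)[L]\cong G$. First delete the images of the hyperedges and internal nodes
of $L$. Next split the image of each bare node into two halves: one keeps the
incoming arc or input number, and the other keeps the outgoing arc or output
number. Finally attach a hole in place of $L$. The sources and targets of this
hole are pairwise distinct.

The hypergraph $(G/m)-h$ is the boundary complement of~\cite{II}. So a convex
DPOI step with the rule $L\multimap R$ is
\[ G\rw (G/m)[R] \qquad\text{for a convex match } m\colon L\to G. \]
Its result is determined up to isomorphism by the rule and the match.

\subsection{Critical Pairs}

From now on $\rho_i\colon L_i\multimap R_i$ ($i=1,2$) are two rules, possibly
equal. The next definition is that of~\cite[Def.~2.12]{M}, without the
assumption of left-connectedness.

\begin{definition}[Critical pairs]
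A \emph{peak} of $\rho_1,\rho_2$ consists of a diagram $S$ and convex matches
$m_i\colon L_i\to S$. It is \emph{joinable} if the results of the two steps have
a common reduct. It is a \emph{pre-critical pair} if $m_1$ and $m_2$ are jointly
surjective. A pre-critical pair is \emph{parallel} if each match factors through
the boundary complement of the other, and \emph{critical} otherwise. Two peaks
are \emph{isomorphic} if some isomorphism of their hypergraphs commutes with both
matches.
\end{definition}

\section{An Enumeration Algorithm with Quadratic Delay}\label{sec:algo}

The product $L_1\times L_2$ has all pairs of nodes as nodes, and all pairs of
equally labelled hyperedges as hyperedges. Sources and targets are taken
coordinatewise. Let $p_1,p_2$ be the projections.

\begin{definition}[Overlaps]
An \emph{overlap} is a sub-hypergraph $O\subseteq L_1\times L_2$ such that:
\begin{description}
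\item[(O1)] $p_1$ and $p_2$ are injective on $O$;
\item[(O2)] if $(v_1,v_2)$ is a node of $O$ and both $v_1$ and $v_2$ have an
incoming arc, then $(v_1,v_2)$ has an incoming arc in $O$, and likewise for
outgoing arcs;
\item[(O3)] $p_i(O)$ is convex in $L_i$ for $i=1,2$.
\end{description}
The \emph{gluing} $S_O$ is obtained from $L_1+L_2$ by identifying $u_1$ with
$u_2$ for every $(u_1,u_2)\in O$.
\end{definition}

By (O1) we may regard $L_1$ and $L_2$ as sub-hypergraphs of $S_O$ with
intersection $O$. We first show that no separate test for acyclicity is needed.

\begin{proposition}\label{prop:overlap}
The map $O\mapsto S_O$ is a bijection from overlaps to isomorphism classes of
pre-critical pairs.
\end{proposition}
\begin{proof}
A jointly surjective pair of monomorphisms $m_i\colon L_i\to S$ determines
$O=\{(u_1,u_2): m_1(u_1)=m_2(u_2)\}$. This satisfies (O1), and $S\cong S_O$. Two
such pairs are isomorphic exactly when they determine the same $O$. It remains
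to show that, given (O1), conditions (O2) and (O3) hold exactly when $S_O$ is
monogamous and acyclic with both $L_i$ convex.

Monogamy can fail only at a node of $O$ that has an incoming arc in both $L_i$,
or an outgoing arc in both. Condition (O2) says that the two arcs are then
identified.

If $L_1$ is convex in $S_O$, a path of $L_2$ between elements of $O$ lies in
$L_1\cap L_2=O$. If $L_1$ is not convex, some path has both ends in $L_1$ and a
non-empty interior outside $L_1$. All its arcs belong to $L_2$, so its ends lie
in $O$, and $O$ is not convex in $L_2$. By symmetry, (O3) is equivalent to
convexity of both $L_i$.

Finally, a cycle of $S_O$ meets some $L_i$. If $L_i$ is convex, the cycle lies in
$L_i$, which is impossible.
\end{proof}

Next we decompose overlaps into connected pieces.

\begin{definition}[Atoms]
An \emph{atom} is a component of $L_1\times L_2$ that is an overlap. Atoms $A$
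and $A'$ are \emph{compatible} if, for $i=1,2$, no element of $p_i(A)$ is
$\le_{L_i}$-comparable with an element of $p_i(A')$. A \emph{contact} is an atom
consisting of a single node, one coordinate of which is an output while the other
is an input. All other atoms are \emph{proper}.
\end{definition}

\begin{proposition}\label{prop:clique}
The overlaps are exactly the unions of sets of pairwise compatible atoms.
\end{proposition}
\begin{proof}
Let $O$ be an overlap. Suppose that a node $(v_1,v_2)$ of $O$ is a target of a
hyperedge $(e_1,e_2)$ of the product. By (O2) it is a target of a hyperedge of
$O$. By monogamy of $L_1$ and $L_2$, that hyperedge is $(e_1,e_2)$. The same holds
for sources. Hence $O$ is a union of components, and each inherits (O1) and (O2).

By (O3), a path of $L_i$ between elements of $p_i(O)$ lies in $p_i(O)\cong O$. It
therefore stays in the image of one component. So the components satisfy (O3)
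and are pairwise compatible.

Conversely, take a union of pairwise compatible atoms. Their images are disjoint
because $\le_{L_i}$ is reflexive, which gives (O1). Condition (O2) holds in each
atom. A path between elements of the image of the union has both ends in the
image of one atom, which gives (O3).
\end{proof}

\begin{proposition}\label{prop:parallel}
The pre-critical pair $S_O$ is critical if and only if $O$ contains a proper
atom.
\end{proposition}
\begin{proof}
If the pair is parallel, $O$ contains no hyperedge and no node that is internal
in $L_1$ or in $L_2$. Each atom is thus a single node. By (O2), some coordinate
of it is an input and some coordinate is an output. If these are different
coordinates, the atom is a contact. Otherwise one coordinate is bare. The other
is not internal, so the atom is again a contact.

Conversely, suppose that all atoms of $O$ are contacts. Forming $S_O/m_1$ then
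deletes no element of $L_2$. A node of $L_2$ that gets split has at most one arc
in $L_2$, and we send it to the half that keeps this arc, or to either half if
there is none. This factors $m_2$ through the boundary complement of $m_1$. The
other factorisation is symmetric.
\end{proof}

For left-linear rules, (O2) shows that an atom is proper exactly when it contains
a hyperedge. We can now state the algorithm. Let $n$ be the total size of the two
rules; time and space are measured on a word RAM.

\begin{algorithm}[ht]
\caption{Enumerating all critical pairs}\label{alg:cp}
\KwIn{rules $\rho_1,\rho_2$}
\KwOut{their critical pairs}
list the atoms as $A_1,\dots,A_M$, with the proper ones first\;
\lFor{each proper atom $A_j$}{$\mathtt{visit}(\{j\})$}
\Proc{$\mathtt{visit}(J)$}{
 $O:=\bigcup_{j\in J}A_j$\;
 \lIf{$|J|$ is odd}{\Yield $S_O$}
 \For{$k=\max J+1,\dots,M$}{
  \lIf{$A_k$ is compatible with $A_j$ for all $j\in J$}{$\mathtt{visit}(J\cup\{k\})$}
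 }
 \lIf{$|J|$ is even}{\Yield $S_O$}
}
\end{algorithm}

\begin{theorem}\label{thm:main}
For any two rules, Algo.~\ref{alg:cp} has the following properties.
\begin{description}
\item[Correctness] It yields only critical pairs.
\item[Exhaustiveness] It yields every critical pair exactly once, up to
isomorphism.
\item[Efficiency] It can be implemented with $O(n^3)$ preprocessing time,
$O(n^2)$ delay and $O(n^2)$ space.
\end{description}
\end{theorem}
\begin{proof}[Proof of correctness]
Every visited set consists of pairwise compatible atoms, and its first atom is
proper. Props.~\ref{prop:overlap}, \ref{prop:clique} and~\ref{prop:parallel}
apply.

\smallskip\noindent\textit{Proof of exhaustiveness.}
By the same propositions, an isomorphism class of critical pairs corresponds to a
unique set of pairwise compatible atoms that includes a proper one. Its first
atom is proper. The set is therefore visited exactly once, by inserting its atoms
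in increasing order. Each visit yields once.

\smallskip\noindent\textit{Proof of efficiency.}
By monogamy, each $L_i$ has $O(n)$ arcs, and the product has $O(n^2)$ elements and
arcs. Its components are found in time $O(n^2)$. Conditions (O1) and (O2) take
time linear in the size of a component. Condition (O3) takes time $O(n)$, by
comparing the image with the intersection of its ancestors and its descendants.
Line~1 thus takes time $O(n^3)$.

Call the start or the end of a visit an \emph{event}. After each event, we mark
the elements of $L_i$ that are comparable with an element of $p_i(O)$, for the
current $O$. This takes time $O(n)$. An atom is tested by looking up the marks on
its two images. Atoms are disjoint subsets of the product, so all tests up to the
next event take time $O(n^2)$ together. Writing out $S_O$ and its two results
takes time $O(n)$.

Two consecutive starts concern sets whose sizes differ by one, so one of them
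yields. The same holds for two consecutive ends. A start followed by an end
belongs to one visit, so again one of them yields. Any three consecutive events
contain one of these patterns, and hence the delay is $O(n^2)$. We store only the
product, the marks and a stack of at most $n$ indices.
\end{proof}

A system is handled by running the algorithm on each pair of its rules.

\begin{corollary}
Suppose that $L_1$ has no closed component, and that $L_1$ and $L_2$ have $b$
inputs and outputs altogether. Then there are at most $(n+1)^b$ critical pairs.
For fixed $b$, Algo.~\ref{alg:cp} runs in polynomial time.
\end{corollary}
\begin{proof}
If all nodes of an atom $A$ had two internal coordinates, (O2) would make
$p_1(A)$ a closed component of $L_1$. So every atom involves an input or an
output. An overlap is thus determined by the partners, if any, of these at most
$b$ nodes.
\end{proof}

\begin{remark}[Mirror images]
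If $\rho_1=\rho_2$, an overlap $O$ and its transpose $O^T$ give the same pair
with the two steps exchanged. To list only one of them, number the atoms so that
$A$ and $A^T$ are equal or adjacent. Call $O$ \emph{canonical} if $O=O^T$, or if
the first atom lying in just one of $O$ and $O^T$ lies in $O$. Removing the last
atom preserves canonicity. Appending a later atom $A$ to a canonical $O$ destroys
it exactly when $O=O^T$ and $A^T$ precedes $A$. Skipping these calls therefore
lists the canonical critical pairs, within the same bounds.
\end{remark}

\begin{example}\label{ex}
Let $L_1=L_2$ be a chain of $k$ hyperedges with the same label $a\colon1\to1$.
There are $2k-1$ proper atoms, one for each offset, and no two atoms are
compatible. Algo.~\ref{alg:cp} makes $2k-1$ visits. Both critical pair algorithms
of~\cite{M} examine at least $k!$ independent edge sets.

In the system of non-commutative bimonoids~\cite[Sec.~6.1]{III}, each of the ten
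left-hand sides consists of two hyperedges joined at one node. Apart from the ten
diagonals, a proper atom pairs two equally labelled hyperedges that are joined to
their neighbours through different ports. Among the occurrences of the
multiplication, the two sources are used twice and once, and the target is used
three times. This gives $2\cdot1+2\cdot3+1\cdot3=11$ atoms up to exchange. The
comultiplication gives another $11$. None is compatible with a second atom: the
two hyperedges of a left-hand side are comparable, a multiplication reaches every
output, and every input reaches a comultiplication. We obtain the 22 non-trivial
critical pairs without any isomorphism test.
\end{example}

\section{An Optimisation with Path Extensions}\label{sec:opt}

Without left-connectedness, a path through the context can invalidate the steps
that join a pair. We now determine the paths that must be considered. At the same
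time we discard all contacts, as Matsui et al.~\cite[Sec.~4]{M} do for
left-connected systems.

\subsection{Links}

Let $X$ be a diagram. A \emph{link} is a pair $(x,y)$ of an output and an input
of $X$. For a set $P$ of links, let $X^P$ be the digraph of $X$ with an extra arc
$x\to y$ for each $(x,y)\in P$. We call $X$ \emph{$P$-acyclic} if $X^P$ has no
cycle. A match into $X$ is \emph{$P$-convex} if every path of $X^P$ between
elements of its image uses only arcs of that image, and in particular no link. We
write $X\rw_PY$ for a step at a $P$-convex match in a $P$-acyclic diagram.

For a context $K$, let $P(K)$ consist of the pairs $(x,y)$ such that $K-h$ has a
path from the $x$-th target of $h$ to its $y$-th source. The following is a form
of the lifting principle of~\cite[Sec.~5.5]{III}. We include a proof because our
contexts may identify an output with an input.

\begin{lemma}\label{lem:lift}
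Let $X\rw_PY$ at the match $m$. Then $Y$ is $P$-acyclic. If $P(K)\subseteq P$,
then $K[X]$ and $K[Y]$ are diagrams, and $K[X]\rw K[Y]$ at the match induced by
$m$.
\end{lemma}
\begin{proof}
We first check that $K[X']$ is a diagram whenever $X'$ is $P(K)$-acyclic. In
$(K-h)+X'$, draw an arc from each source of $h$ to the corresponding input of
$X'$, and from each output of $X'$ to the corresponding target of $h$. A cycle
would lie in $K-h$ or give a cycle of $X'^{P(K)}$, so there is none. Every node
still has at most one incoming and one outgoing arc. Contracting the new arcs
thus gives a monogamous acyclic hypergraph, which is $K[X']$.

Let $L\multimap R$ be the rule, and put $D=X/m$. A cycle of $D^P$ that avoids the
hole gives a cycle of $X^P$. A cycle through the hole contains a path of positive
length from a target of the hole to a source, avoiding the hole; this contradicts
$P$-convexity. So $D$ is $P$-acyclic. So is $Y=D[R]$, since a cycle of $Y^P$
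cannot lie inside $R$ and would collapse to a cycle of $D^P$.

By the first paragraph $E=K[D]$ is acyclic. It is a context with the hole of $D$,
and $K[X]=E[L]$ and $K[Y]=E[R]$. No target of its hole reaches a source, even by a
path of length zero. Hence $L\to E[L]$ is a convex match, and its context is $E$.
\end{proof}

Fix an overlap $O$. A set $P$ of links of $S_O$ is \emph{admissible} if both
$L_1$ and $L_2$ are $P$-convex. Then $S_O$ is $P$-acyclic, since a cycle would
meet some $L_i$ and hence lie in it. Put
\begin{align*}
X_i&=\{x \text{ an output of } L_i : \text{no } u\in O \text{ has } u\le_{L_i}x\},\\
Y_i&=\{y \text{ an input of } L_i : \text{no } u\in O \text{ has } y\le_{L_i}u\}.
\end{align*}
These nodes lie outside $O$, so they are outputs and inputs of $S_O$.

\begin{proposition}\label{prop:adm}
$P$ is admissible if and only if
\begin{enumerate}
\item $P\subseteq(X_1\times Y_2)\cup(X_2\times Y_1)$, and
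\item whenever $P$ contains $(x_1,y_2)\in X_1\times Y_2$ and
$(x_2,y_1)\in X_2\times Y_1$, we have $y_i\not\le_{L_i}x_i$ for $i=1,2$.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof of $\Rightarrow$]
No link has both ends in one $L_i$. Consider a link $(x,y)$ from $L_1$ to $L_2$,
and let $u\in O$. If $u\le_{L_1}x$, the path from $u$ through $x$ to $y$ violates
$P$-convexity of $L_2$. If $y\le_{L_2}u$, the path from $x$ through $y$ to $u$
violates that of $L_1$. With the symmetric case this proves~1. In~2, a path from
$y_2$ to $x_2$ would join the two links into a path from $L_1$ to $L_1$. A path
from $y_1$ to $x_1$ is excluded in the same way.

\smallskip\noindent\textit{Proof of $\Leftarrow$.}
By symmetry it suffices to treat $L_1$. Take a shortest path that violates
$P$-convexity of $L_1$. Its interior lies outside $L_1$, and it has no arc of
$L_1$. Each link has exactly one end in $L_1$. So the only possible links on the
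path are a first arc $(x_1,y_2)$ and a last arc $(x_2,y_1)$, and the rest is a
path of $L_2$. If neither link occurs, this contradicts (O3). If only the first
occurs, it contradicts $y_2\in Y_2$. If only the last occurs, it contradicts
$x_2\in X_2$. If both occur, it contradicts~2.
\end{proof}

A \emph{gap} of $L_i$ is a pair $(U,V)$ of non-empty sets $U\subseteq X_i$ and
$V\subseteq Y_i$ such that $L_i$ has no path from $V$ to $U$, and which is maximal
with this property. Gaps $(U_1,V_1)$ of $L_1$ and $(U_2,V_2)$ of $L_2$ determine
the \emph{wrap} $(U_1\times V_2)\cup(U_2\times V_1)$. We call $X_1\times Y_2$ and
$X_2\times Y_1$ the \emph{one-way} sets.

\begin{corollary}\label{cor:max}
Every wrap is a maximal admissible set, and it determines its two gaps. Every
other maximal admissible set is one-way.
\end{corollary}
\begin{proof}
Wraps and one-way sets are admissible by Prop.~\ref{prop:adm}. Let $P$ be
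admissible and contained in neither one-way set. Let $U_i$ and $V_i$ consist of
the outputs and inputs of $L_i$ that its links use. These four sets are
non-empty, and by condition~2 there is no path in $L_i$ from $V_i$ to $U_i$.
Enlarging each $(U_i,V_i)$ to a gap puts $P$ inside a wrap. A wrap is contained in
no one-way set. An inclusion between wraps gives inclusions between their gaps,
which must be equalities.
\end{proof}

\subsection{Test Pairs}

A gap $(U,V)$ of $L_i$ is \emph{bridged} if $R_i$ has a path from $V$ to $U$.

\begin{definition}[Test pairs]
A \emph{test} $(O,P)$ consists of an overlap $O$ without contacts and a maximal
admissible set $P$. If $O$ is empty, we require $P$ to be a wrap with at least one
bridged gap.

By Cor.~\ref{cor:max}, $P$ is a union of at most two non-empty products
$U\times V$. The context $K_P$ consists of a hole and one further hyperedge for
each product. This hyperedge has its own fresh label, and leads from the targets
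of the hole indexed by $U$ to the sources indexed by $V$. Thus $P(K_P)=P$. The
\emph{test pair} of $(O,P)$ is the peak given by $L_1$ and $L_2$ in $K_P[S_O]$.
\end{definition}

Write $H_1^O$ and $H_2^O$ for the results of the two steps on $S_O$.

\begin{lemma}\label{lem:box}
The test pair of $(O,P)$ is joinable if and only if $H_1^O$ and $H_2^O$ have a
common $\rw_P$-reduct.
\end{lemma}
\begin{proof}
For $P$-acyclic $X$, the diagram $K_P[X]$ is $X$ with at most two more hyperedges
and no more nodes. The new labels occur in no rule. So the convex matches in
$K_P[X]$ are the $P$-convex matches in $X$. By Lem.~\ref{lem:lift}, the one-step
reducts of $K_P[X]$ are the $K_P[Y]$ with $X\rw_PY$. Finally, an isomorphism
$K_P[Y]\cong K_P[Y']$ preserves the new hyperedges and their lists, so it
restricts to an isomorphism of diagrams $Y\cong Y'$.
\end{proof}

\begin{lemma}\label{lem:gaps}
For a given overlap, the gaps of $L_i$ can be listed without repetition, with
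polynomial delay and space. So can the bridged gaps.
\end{lemma}
\begin{proof}
Let $N=\{(x,y)\in X_i\times Y_i:y\not\le_{L_i}x\}$ and let $Z\subseteq N$. We list
the gaps $(U,V)$ for which $U\times V$ meets $Z$. The two claims are the cases
$Z=N$ and $Z=\{(x,y)\in N:y\le_{R_i}x\}$.

Put $U^\perp=\{y\in Y_i:U\times\{y\}\subseteq N\}$, and define $V^\perp$ dually.
The gaps are the pairs of non-empty sets with $V=U^\perp$ and $U=V^\perp$. Let
$I,E\subseteq X_i$. A gap meeting $Z$ with $I\subseteq U$ and $U\cap E=\emptyset$
exists if and only if some $(x,y)\in Z$ satisfies
\[ y\in(I\cup\{x\})^\perp \quad\text{and}\quad
(I\cup\{x\})^{\perp\perp}\cap E=\emptyset. \]
Indeed, given the gap, any $(x,y)\in Z\cap(U\times V)$ works, since
$(I\cup\{x\})^{\perp\perp}\subseteq U$. Given $(x,y)$, take the gap
$((I\cup\{x\})^{\perp\perp},(I\cup\{x\})^\perp)$.

Now decide for each element of $X_i$ in turn whether it joins $I$ or $E$, and prune
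with this polynomial-time test. The search tree has depth $|X_i|$, and each
surviving branch ends in a different gap.
\end{proof}

\begin{algorithm}[ht]
\caption{Enumerating all tests}\label{alg:test}
\KwIn{rules $\rho_1,\rho_2$}
\KwOut{their tests}
\For{each overlap $O$ yielded by Algo.~\ref{alg:cp} when contacts are omitted from line 1}{
 \Yield $(O,P)$ for each distinct one-way set $P$ that is maximal admissible\;
 \lIf{both $L_i$ have a gap for $O$}{\Yield $(O,P)$ for each wrap $P$}
}
\If{both $L_i$ have a gap for the empty overlap}{
 \For{each gap $\gamma_1$ of $L_1$, required to be bridged if $L_2$ has no bridged gap}{
  \For{each gap $\gamma_2$ of $L_2$, required to be bridged if $\gamma_1$ is not}{
   \Yield $(\emptyset,P)$, where $P$ is the wrap of $\gamma_1$ and $\gamma_2$\;
  }
 }
}
\end{algorithm}

\begin{theorem}\label{thm:test}
Let $\rho_1,\rho_2$ be rules of any system over $\Sigma$.
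\begin{description}
\item[Completeness] Their test pairs are all joinable if and only if all their
peaks, over all signatures containing $\Sigma$, are joinable.
\item[Efficiency] Algo.~\ref{alg:test} yields each test exactly once and nothing
else, with polynomial delay and space.
\end{description}
In particular, the test pairs of all pairs of rules are joinable if and only if
the system is locally confluent over every signature containing $\Sigma$.
\end{theorem}
\begin{proof}[Proof of completeness]
Test pairs are peaks, which gives one direction. For the other, take a peak
$m_i\colon L_i\to G$. By Prop.~\ref{prop:overlap}, the union of the two images is
$S_{O'}$ for an overlap $O'$. Let $O$ be $O'$ without its contacts. It is an
overlap by Prop.~\ref{prop:clique}.

Write each contact of $O'$ as an output $x$ of one $L_i$ and an input $y$ of the
other, making a choice if both nodes are bare. These are disjoint pairs of nodes
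of $S_O$ outside $O$, and identifying them gives $S_{O'}$. The remaining inputs
and outputs of $S_O$ correspond to those of $S_{O'}$. Take the context $G/\iota$ of
the inclusion $\iota\colon S_{O'}\to G$. For each contact, give its hole one new
node that serves both as the $x$-th target and as the $y$-th source. We obtain a
context $K$ with $K[S_O]\cong G$, and the induced matches are $m_1$ and $m_2$.

We claim that $P(K)$ is admissible. Suppose, say, that $L_1$ is not
$P(K)$-convex. Then some path of positive length between elements of $L_1$ uses no
arc of $L_1$. Expand its links to paths of $K-h$, and map it to $G$. The image
joins elements of $m_1(L_1)$ and has no arc of $m_1(L_1)$. By convexity it has
length zero. So every arc of the original path is the link of a contact. Contacts
are disjoint, so there is just one arc. But that link has an end outside $L_1$, a
contradiction.

Extend $P(K)$ to a maximal admissible set $P$. By Lem.~\ref{lem:lift}, the results
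of the peak are $K[H_1^O]$ and $K[H_2^O]$, and it suffices to join $H_1^O$ and
$H_2^O$ by $\rw_P$. If $(O,P)$ is a test, Lem.~\ref{lem:box} does this.

Otherwise $O$ is empty, and $P$ is one-way or a wrap of two unbridged gaps. Apply
Prop.~\ref{prop:adm} to the diagrams $R_1,L_2$ with the empty overlap. It shows
that $L_2$ is $P$-convex in $H_1^O=R_1+L_2$. Hence $H_1^O\rw_PR_1+R_2$, and
symmetrically $H_2^O\rw_PR_1+R_2$.

\smallskip\noindent\textit{Proof of efficiency.}
The proof of Thm.~\ref{thm:main} shows that line~1 lists each non-empty overlap
without contacts once. By Cor.~\ref{cor:max}, the results are therefore exactly
the tests, without repetition. Admissibility is closed under subsets, so
maximality in line~2 is checked by trying to add each single link. Every
iteration of line~1 yields a result, because the empty set is admissible and
extends to a maximal one. Every inner loop over gaps is non-empty.
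Thm.~\ref{thm:main} and Lem.~\ref{lem:gaps} now give the bounds.
\end{proof}

\begin{remark}\label{rem:lc}
A left-connected rule has no gaps. Its matches in a $P$-acyclic diagram are all
$P$-convex, since a path that leaves at an output and returns at an input would
close to a cycle. For left-connected systems, Thm.~\ref{thm:test} thus recovers
the criterion of~\cite[Sec.~4]{M}: local confluence holds if and only if the
critical pairs without contacts are joinable.
\end{remark}

\subsection{Irredundancy}

We now show that the tests of two rules are in general independent of each other.

\begin{theorem}\label{thm:irr}
Let $L_1,L_2$ be non-empty diagrams without bare nodes. There are rules
$\rho_i\colon L_i\multimap R_i$, over a larger signature, for which every gap is
bridged and the following holds. Let $(O,P)$ be a test such that $S_O$ has no
closed component. Then, in some finite terminating system containing $\rho_1$ and
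$\rho_2$, the test pair of $(O,P)$ is the only test pair of $\rho_1,\rho_2$ that
is not joinable.
\end{theorem}

The condition on $S_O$ always holds if every hyperedge of $L_1$ and $L_2$ has a
source.

\begin{proof}
Call the labels of $L_1$ and $L_2$ \emph{old}. All labels introduced below are
fresh. Let $R_i$ consist of one hyperedge $r_i$ of the type of $L_i$ and one
hyperedge $t_i\colon0\to0$. Every gap is bridged through $r_i$. Let $e_i\ge1$ be
the number of hyperedges of $L_i$. By symmetry we assume $e_1\le e_2$.

For an overlap $Q$ without contacts, write $H_i^Q=J_i^Q+t_i$. Thus $J_i^Q$ is
$S_Q$ with $L_i$ replaced by $r_i$. Its nodes are nodes of $S_Q$, and none is bare.

\smallskip\noindent\textit{The system.}
We add rules that take $J_1^Q$ apart and assemble $J_2^Q$. For each node $v$ of
$S_Q$, introduce \emph{caps} $\eta_v\colon0\to1$ and $\varepsilon_v\colon1\to0$.
Regard a hyperedge $e$ of $J_i^Q$ as a diagram. Let $e^\circ$ be the diagram of the
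same type that has $\varepsilon_u$ on each source $u$ of $e$ and $\eta_v$ on each
target $v$. Let $W_i$ have one component for each internal node $v$ of $J_i^Q$,
consisting of $\eta_v$ followed by $\varepsilon_v$. A \emph{program} for $Q$ is a
list of replacements in three phases:
\begin{enumerate}
\item $e\multimap e^\circ$ for each hyperedge $e$ of $J_1^Q$, in a fixed order;
\item $W_1+T\multimap W_2+T$;
\item $e^\circ\multimap e$ for each hyperedge $e$ of $J_2^Q$, in a fixed order.
\end{enumerate}
For each $Q\ne O$ we take one program, with $T$ empty. For $Q=O$ we take one
program for each $(x,y)\in P$, with $T=\eta_x+\varepsilon_y$.

A program of length $\ell$ has \emph{states} $s_0,\dots,s_\ell\colon0\to0$. Here
$s_0=t_1$ and $s_\ell=t_2$, and the others are private to it. Its $k$-th
replacement becomes a rule by adding $s_{k-1}$ on the left and $s_k$ on the right.
The system consists of these rules together with $\rho_1$ and $\rho_2$.

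\smallskip\noindent\textit{Termination.}
Let $\lambda$ bound the lengths of the programs. Give old labels weight
$\lambda+1$, and give $t_1$ weight $\lambda$. Give $t_2$, the $r_i$ and the caps
weight $0$. Let $c_k$ be the net number of old hyperedges removed by the first $k$
replacements of a program. Then $c_k\ge0$, because $e_1\le e_2$. Give the private
state $s_k$ weight $(\lambda+1)c_k+\lambda-k$. All weights are non-negative, and
every rule strictly lowers the total weight.

\smallskip\noindent\textit{The other test pairs are joinable.}
Let $(Q,P')\ne(O,P)$ be a test. If $Q\ne O$, take the program for $Q$. If $Q=O$,
maximality gives a link $(x,y)\in P\setminus P'$, and we take its program. Run the
program on $H_1^Q$, applying each replacement to the elements it was made from.
The result is $H_2^Q$. By Lem.~\ref{lem:box} it suffices to check that all these
matches are $P'$-convex.

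In phase~1, a single hyperedge with its nodes is $P'$-convex in any $P'$-acyclic
diagram. In phase~2, all hyperedges are caps or states, so the only possible
violation is the link $(x,y)$, which is not in $P'$. In phase~3, a violating path
would lead from a target of $e$ to a source of $e$ through restored hyperedges and
links. It would give a cycle in $(H_2^Q)^{P'}$, contrary to Lem.~\ref{lem:lift}.

\smallskip\noindent\textit{The chosen test pair is not joinable.}
We first show that $H_2^O$ admits no $\rw_P$-step. No program rule applies to the
state $t_2$. A match of $L_1$ or $L_2$ needs at least $e_1$ old hyperedges. This
forces $O$ to be empty, and the match to cover $L_1$ in $H_2^O=L_1+R_2$. But then
$P$ is a wrap, and a path through $r_2$ violates $P$-convexity.

So joinability would give $H_1^O\rw_P^*H_2^O$. Program rules preserve the number
of states, and $\rho_1,\rho_2$ increase it. The derivation is therefore one
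complete run of one program, say for $Q$. Each cap label occurs at most once at
any stage of the run.

Phase~1 selects a label-preserving injection $\varphi$ from the hyperedges of
$J_1^Q$ to those of $J_1^O$. Phase~2 applies only if $\eta_v$ and $\varepsilon_v$
share a node for every internal node $v$ of $J_1^Q$. Hence $\varphi$ extends to a
morphism $J_1^Q\to J_1^O$. After phase~2, the caps outside $W_2$ correspond to the
inputs and outputs of $S_Q$. Replace these caps by a hole, and drop $W_2$ and the
state. This gives a context $K$ with $K[J_1^Q]\cong J_1^O$, in which the induced
map from $J_1^Q$ is $\varphi$. The matches of phase~3 are forced by the labels, so
also $K[J_2^Q]\cong J_2^O$.

Neither $r_1$ nor $r_2$ occurs in $K$. Substituting $L_i$ for $r_i$ therefore gives
isomorphisms of diagrams $\theta_i\colon K[S_Q]\to S_O$, where $\theta_i$ carries
the match of $L_i$ in $S_Q$ to the match of $L_i$ in $S_O$. Every component of
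$S_O$ has an input or an output, so $\theta_1=\theta_2$ by Lem.~\ref{lem:rigid}.

It follows that $Q$ and $O$ have the same hyperedges. All their atoms contain
hyperedges, so $Q=O$. The induced map $S_O\to K[S_O]\to S_O$ fixes both matches, so
it is the identity, and so is $\varphi$. The program belongs to some $(x,y)\in P$,
and in phase~2 the caps $\eta_x$ and $\varepsilon_y$ sit on the output $x$ and the
input $y$. That match is not $P$-convex, a contradiction.
\end{proof}

The theorem concerns one pair of rules. It does not exclude redundancy criteria
that use the joinability of peaks of other rules.

\section{Lower Bounds}\label{sec:lower}

We first consider the delay in Thm.~\ref{thm:main}. In the \emph{4-orthogonal
vectors} problem, one is given four lists of $N$ vectors in $\{0,1\}^d$. The
question is whether some $a,b,a',b'$, one from each list, satisfy
$a_cb_ca'_cb'_c=0$ for every coordinate $c$. Under SETH, it has no algorithm with
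running time $N^{4-\epsilon}d^{O(1)}$ for any $\epsilon>0$~\cite{Wil,VW}.

\begin{theorem}\label{thm:seth}
Let $0<\epsilon<1$. Suppose that the critical pairs of any two rules can be
enumerated without repetition, with $O(n^{4-\epsilon})$ preprocessing and
$O(n^{2-\epsilon})$ delay. Then 4-orthogonal vectors can be solved in time
$N^{4-\epsilon}d^{O(1)}$, and SETH fails.
\end{theorem}
\begin{proof}
Take labels $g\colon1\to d+1$ and $g'\colon d+1\to1$, and for $1\le c\le d$ take
$f_c\colon2\to0$ and $f'_c\colon0\to2$. For a vector $w$, the diagram $D(w)$
consists of $g$ and, for each $c$ with $w_c=1$, a hyperedge $f_c$ whose first
source is the $c$-th target of $g$. Dually, $D'(w)$ consists of $g'$ and, for each
$c$ with $w_c=1$, a hyperedge $f'_c$ whose first target is the $c$-th source of
$g'$.

Let $L_1$ be the disjoint union of all $D(a)$ and all $D'(a')$. We build $L_2$ as
follows.
\begin{itemize}
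\item Take a copy $D_b$ of $D(1,\dots,1)$ for each $b$. Chain these copies, making
the last target of each $g$ the source of the next.
\item Take a copy $D'_{b'}$ of $D'(1,\dots,1)$ for each $b'$. Chain these copies,
making the target of each $g'$ the last source of the next.
\item For each $c$, add a hyperedge $h_c$. Its sources are the second targets of
$f'_c$ in the copies with $b'_c=1$. Its targets are the second sources of $f_c$ in
the copies with $b_c=1$.
\item Close all remaining inputs and outputs with freshly labelled hyperedges of
types $0\to1$ and $1\to0$.
\end{itemize}
Both $L_i$ are diagrams of size $O(Nd)$. Put $R_i=L_i$.

Every node of $L_2$ is internal. By (O1) and (O2), an atom is therefore an
embedding of a whole component of $L_1$ in $L_2$. By Lem.~\ref{lem:rigid} there
are $2N^2$ such embeddings: one of $D(a)$ in $D_b$ for each $(a,b)$, and one of
$D'(a')$ in $D'_{b'}$ for each $(a',b')$. No path leaves one of their images and
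returns to it, so all of them are proper atoms.

Two unprimed atoms are incompatible, because their hyperedges $g$ are comparable
in $L_2$. The same holds for two primed atoms. The atoms $(a,b)$ and $(a',b')$
occupy different components of $L_1$. A path between their images in $L_2$ must
run through some $h_c$, from the second target of $f'_c$ in $D'_{b'}$ to the
second source of $f_c$ in $D_b$. This connection exists exactly when $b_c=b'_c=1$.
It joins the two images exactly when also $a_c=a'_c=1$.

So the number of critical pairs is $2N^2$ plus the number of orthogonal
quadruples. Run the enumeration until it stops or has yielded $2N^2+1$ results.
This decides the instance in time $O((Nd)^{4-\epsilon})$.
\end{proof}

The remaining bounds hold already for left-connected rules. Note that a
left-linear rule is left-connected if its left-hand side has no inputs, or no
outputs.

\begin{theorem}\label{thm:count}
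Counting the critical pairs of two rules, up to isomorphism, is \#P-complete under
Turing reductions. This remains true for left-connected rules.
\end{theorem}
\begin{proof}
Membership follows from Props.~\ref{prop:overlap} and~\ref{prop:parallel}.
Counting the matchings of all sizes in a bipartite graph is
\#P-complete~\cite{Val}. Take such a graph with both sides indexed by
$\{1,\dots,k\}$. Use labels $g\colon0\to k+2$, and $\alpha,\beta\colon k\to0$, and
$u,v\colon1\to0$.

The diagram $L_1$ has $k$ hyperedges labelled $g$, whose $(k+1)$-st targets are
the sources of $\alpha$. We attach $u$ to the $j$-th target of the $i$-th $g$
whenever $ij$ is not an edge. The diagram $L_2$ has $k$ hyperedges labelled $g$,
whose $(k+2)$-nd targets are the sources of $\beta$. We attach $v$ to the $j$-th
target of the $j$-th $g$. Put $R_i=L_i$.

There are no inputs, and hence no contacts. The only common label is $g$. The
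component that pairs the $i$-th $g$ of $L_1$ with the $j$-th $g$ of $L_2$ always
satisfies (O1) and (O3). It satisfies (O2) exactly when $ij$ is an edge. Two such
atoms are compatible exactly when their edges are disjoint. So the critical pairs
correspond to the non-empty matchings.
\end{proof}

Finally we show that the exponential cost of checking all pairs is inherent, under
the usual hypotheses. Call a system \emph{shrinking} if it is left-connected, all
its left-hand sides are connected, and every rule has fewer nodes on the right
than on the left.

\begin{theorem}\label{thm:conp}
Confluence of shrinking systems is coNP-complete. For a shrinking system $\R$ with
rules of size at most $n$, it is decidable in time $2^{O(n\log n)}|\R|^{O(1)}$.
Under ETH it is not decidable in time $2^{o(n\log n)}|\R|^{O(1)}$.
\end{theorem}
\begin{proof}[Proof of the upper bounds]
Every step lowers the number of nodes. By Lem.~\ref{lem:rigid}, matches of
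connected diagrams can be found in polynomial time. So can isomorphisms of
diagrams, component by component. Hence a normal form is computable in polynomial
time. By Newman's lemma and Rem.~\ref{rem:lc}, confluence fails exactly when the
computed normal forms of the two results of some critical pair differ. The overlap
is a certificate of failure. There are at most $(n+1)^n$ overlaps for each pair of
rules, which gives the time bound.

\smallskip\noindent\textit{Proof of the lower bounds.}
The \emph{permutation clique} problem asks whether a graph on $\{1,\dots,k\}^2$ has
a clique $\{(i,\pi(i)):1\le i\le k\}$ with $\pi$ a permutation. Under ETH it has no
$2^{o(k\log k)}$ algorithm~\cite{LMS}. It is NP-hard by reduction from Hamiltonian
path: make $(i,j)$ and $(i',j')$ adjacent unless $|j-j'|=1$ and $ii'$ is not an
edge. Given an instance with $k\ge3$, we build a shrinking system with $O(k^4)$
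rules of size $O(k)$ that is confluent exactly when there is no solution.

The labels are $g\colon0\to2$, $\alpha\colon k\to1$, $\omega\colon1\to0$ and
$r\colon0\to k$; then $c_j\colon1\to1$, $\delta_j\colon1\to2$ and $d_j\colon2\to0$
for $j$ modulo $k$; and two \emph{zeros} of types $0\to1$ and $1\to0$. We use the
following diagrams.
\begin{itemize}
\item $L$ has $k$ hyperedges $g$ whose first targets are the sources of $\alpha$,
and $\alpha$ is followed by $\omega$. Its outputs are the $k$ second targets.
\item $R$ consists of $r$, with $c_i$ attached to its $i$-th target for each $i$.
\item $B\colon k\to0$ is the ring of all $\delta_j$ and $d_j$. The sources of $d_j$
are the second target of $\delta_j$ and the first target of $\delta_{j+1}$. Its
$j$-th input is the source of $\delta_j$.
\item $F_j\subseteq B$ consists of $\delta_j$, $d_j$ and $\delta_{j+1}$.
\item $Z$, of any given type, consists of one zero on each input and one on each
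output.
\end{itemize}
A \emph{feeder} is either a hyperedge $g$, attached by its second target, or a copy
of $R$, attached by any one output. The system has the rule
$\rho\colon L\multimap R$. It also has an \emph{erasing} rule $L'\multimap Z$ for
each of the following $L'$:
\begin{description}
\item[(E1)] a hyperedge with any label, with a zero attached to one of its nodes;
\item[(E2)] $B$ with $c_i$ on input $j$ and $c_{i'}$ on input $j'\ne j$, where
$(i,j)$ and $(i',j')$ are not adjacent;
\item[(E3)] some $F_j$ with two disjoint feeders on its inputs, at least one being
a copy of $R$;
\item[(E4)] $B$ with a feeder $g$ on each input.
\end{description}
All left-hand sides are connected, have an internal node and have no bare node.
Those in (E1) have a path from each input to each output. The others have no inputs
or no outputs. The rule $\rho$ replaces $2k+1$ nodes by $2k$. So the system is
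shrinking, and all matches are convex.

After an erasing step, every component is either untouched or contains a new zero.
Suppose that every component of a diagram contains a zero. Steps with (E1) preserve
this property and terminate, and at the end every component is a single zero. So
the diagram rewrites to $Z$. In particular, the result of any erasing step on a
connected diagram rewrites to $Z$.

Assume that the instance has no solution. By Rem.~\ref{rem:lc} we need only join
the critical pairs without contacts. Their sources are connected, so any pair of
two erasing steps is joinable at $Z$. By (O2), a non-empty overlap of $L$ with
itself contains the pair $(\alpha,\alpha)$, and is thus the diagonal. Its two
results are equal.

It remains to consider $\rho$ against an erasing rule. The result $H$ of the
$\rho$-step is connected, because $R$ is. So it suffices to find in $H$ a zero or a
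match of an erasing rule.
\begin{itemize}
\item For (E1), the zero survives in $H$.
\item The diagrams (E2) share no label with $L$, so there is no critical pair.
\item For (E3), the overlap is the feeder $g$. Then $H$ is a diagram (E3) with two
copies of $R$.
\item For (E4), the overlaps are the non-empty partial injections $\pi$ between the
two families of $k$ hyperedges $g$. In $H$, output $i$ of $R$ feeds input $\pi(i)$
of $B$, and the other inputs of $B$ keep their $g$. If $\pi$ is not total, then of
some two cyclically adjacent inputs one is fed by $R$ and the other by a $g$, so
(E3) applies. If $\pi$ is total, it is not a solution, so (E2) applies.
\end{itemize}
Hence the system is confluent.

Now let $\pi$ be a solution, and take the corresponding critical pair of $\rho$ and
(E4). Its source is closed, so the erasing side rewrites to the empty diagram. The
other result $H$ contains no zero, no $g$ and only one $r$. Thus $\rho$, (E1), (E3)
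and (E4) do not apply to it. The labels of $B$ are distinct, so $B$ has only one
match in $H$. Since $\pi$ is a solution, (E2) does not apply either. So $H$ is a
non-empty normal form, and the system is not confluent.
\end{proof}

Consequently, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm can
select, for each shrinking system, a set of critical pairs whose joinability
implies confluence.

\section{Conclusion and Future Work}\label{sec:concl}

The critical pairs of any two rules of convex rewriting are cliques of atoms. This
description removes left-connectedness from the enumeration theorem of~\cite{M},
eliminates repetitions, and gives quadratic delay. Together with the
classification of maximal link sets, it also gives a polynomial-delay enumeration
of the path-extended pairs.

As in~\cite{III}, joinability of the test pairs is sufficient for local confluence
over the given signature, while a failed test refutes it only over an extended
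one. Our lower bound on the delay uses a rule that is not left-connected, and we do
not know whether left-connected rules allow linear delay. It also remains to
implement the algorithms, and to combine them with redundancy criteria that involve
several rules.

\begin{thebibliography}{99}
\bibitem{BHG} N.~Behr, R.~Heckel and M.~Ghaffari Saadat. Efficient computation of
graph overlaps for rule composition: theory and Z3 prototyping. arXiv:2003.11010,
2020.
\bibitem{II} F.~Bonchi, F.~Gadducci, A.~Kissinger, P.~Soboci\'nski and F.~Zanasi.
String diagram rewrite theory II: Rewriting with symmetric monoidal structure.
\emph{Math.\ Struct.\ Comput.\ Sci.} 32, 2022. arXiv:2104.14686.
\bibitem{III} F.~Bonchi, F.~Gadducci, A.~Kissinger, P.~Soboci\'nski and F.~Zanasi.
String diagram rewrite theory III: Confluence with and without Frobenius.
\emph{Math.\ Struct.\ Comput.\ Sci.} 32, 2022. arXiv:2109.06049.
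\bibitem{DHS} V.~Danos, R.~Heckel and P.~Soboci\'nski. Transformation and
refinement of rigid structures. \emph{ICGT}, 2014.
\bibitem{GW} B.~Ganter and R.~Wille. \emph{Formal Concept Analysis: Mathematical
Foundations}. Springer, 1999.
\bibitem{H14} L.~Hellstr\"om. Critical pairs in network rewriting.
\emph{International Workshop on Confluence}, 2014.
\bibitem{H21} L.~Hellstr\"om. Wrap ambiguities and how to enumerate them.
\emph{International Workshop on Confluence}, 2021.
\bibitem{Lam} L.~Lambers, K.~Born, F.~Orejas, D.~Str\"uber and G.~Taentzer. Initial
conflicts and dependencies: critical pairs revisited. In \emph{Graph
Transformation, Specifications, and Nets}, LNCS 10800, 2018.
\bibitem{Levi} G.~Levi. A note on the derivation of maximal common subgraphs of two
directed or undirected graphs. \emph{Calcolo} 9, 1973.
\bibitem{LMS} D.~Lokshtanov, D.~Marx and S.~Saurabh. Slightly superexponential
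parameterized problems. \emph{SIAM J.\ Comput.} 47(3), 2018.
\bibitem{M} A.~Matsui, I.~Obi, G.~Sabbagh, L.~Torres, D.~Kessler, J.~F.~Meleiro and
K.~Muroya. A critical pair enumeration algorithm for string diagram rewriting.
\emph{ACT 2025}. arXiv:2603.09433, 2026.
\bibitem{Mim} S.~Mimram. Computing critical pairs in 2-dimensional rewriting
systems. \emph{RTA}, 2010.
\bibitem{Uno} T.~Uno. Two general methods to reduce delay and change of enumeration
algorithms. Technical report, National Institute of Informatics, 2003.
\bibitem{Val} L.~G.~Valiant. The complexity of enumeration and reliability
problems. \emph{SIAM J.\ Comput.} 8(3), 1979.
\bibitem{VW} V.~Vassilevska Williams. On some fine-grained questions in algorithms
and complexity. \emph{Proceedings of the ICM}, 2018.
\bibitem{Wil} R.~Williams. A new algorithm for optimal 2-constraint satisfaction
and its implications. \emph{Theoret.\ Comput.\ Sci.} 348, 2005.
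\end{thebibliography}

\end{document}
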